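# Stationary Exchange Rounding: The Exact Loss of the Multi-linear Extension for Weakly DR-Submodular Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rounding is a central step in continuous methods for subset selection. For submodular objectives, the multi-linear extension can be rounded over any matroid without loss. Whether this remains possible for *close-to-submodular* objectives was left open by Zhang et al., who introduced the Multinoulli Extension to avoid the question. We show that it is impossible and determine the loss. For monotone $\alpha$-weakly DR-submodular functions, the largest fraction of the multi-linear value that rounding can guarantee is exactly
$$\rho(\alpha)\triangleq\frac{e\alpha}{1+(e-1)\alpha}.$$
A partition constraint rules out any larger factor. A single scheme, which never evaluates the objective, attains $\rho(\alpha)$ on every matroid and for all $\alpha$ simultaneously. The previous factor was $\alpha(1-1/e)$. For $(\gamma,\beta)$-weakly submodular functions, the optimal loss lies between $0.63\delta$ and $1.45\delta$, where $\delta=\min\{1-\gamma,\beta-1\}$. Finally, we construct instances on which multi-linear continuous greedy, followed by any rounding within its support, achieves only an $\mathcal O(\alpha^{3/2})$ fraction of the optimum, whereas the Multinoulli Extension yields $1-e^{-\alpha}$.

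## I. Introduction

Many tasks in feature selection, experimental design and sensor coordination ask for a valuable subset under group budgets. A standard approach maximizes the multi-linear extension $G$ of the objective $f$ and then rounds the fractional solution. When $f$ is submodular, the second step costs nothing [2], [3]. However, the objectives in these tasks are often only weakly submodular.

Zhang et al. [1] recently bypassed this difficulty with the Multinoulli Extension (ME), a relaxation that averages over feasible sets only. With it, they obtained a $(1-e^{-\alpha})$-approximation for monotone $\alpha$-weakly DR-submodular functions under partition constraints. Following [5], they state that lossless rounding of $G$ is open for both weakly DR-submodular and $(\gamma,\beta)$-weakly submodular functions. The same obstacle is cited in the later work [7]. The best rounding factor we are aware of is $\alpha(1-1/e)$ [6], which stays far from $1$ even as $\alpha\to1$. This leads to our first question.

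> **Q1:** How much of the lossless-rounding property of the ME can be carried over to the multi-linear extension?

A worst-case rounding loss need not occur at the points that an algorithm actually computes. We therefore also ask:

> **Q2:** Could a better rounding scheme allow the classical continuous greedy algorithm to match the ratio $1-e^{-\alpha}$ of the ME?

**Table I.** Fraction of $G(\mathbf x)$ retained by rounding over matroids, with $\delta=\min\{1-\gamma,\beta-1\}$.

| Objective | Previous factor | Achieved here | No scheme exceeds |
|---|---|---|---|
| Submodular | $1$ [2], [3] | $1$ | $1$ |
| $\alpha$-weakly DR-submodular | $\alpha(1-1/e)$ [6] | $\rho(\alpha)$ | $\rho(\alpha)$ |
| $(\gamma,\beta)$-weakly submodular | none known to us | $1-1.45\delta$ | $1-0.63\delta$ |

**Our Contributions.**

1. We give integrality gaps that exclude lossless rounding for every $\alpha<1$ and every $\gamma<1<\beta$ (Theorem 1).
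2. We prove that the gap $\rho(\alpha)$ is the worst possible over all matroids (Theorem 4). This is our main result, and it settles **Q1** for weakly DR-submodular functions.
3. We determine the loss for $(\gamma,\beta)$-weakly submodular functions up to a constant factor (Theorem 5).
4. We answer **Q2** negatively for every $\alpha<1$ and every rounding that stays within the support of the fractional solution (Theorem 2).
5. We implement the optimal rounding in polynomial time, exactly for partition constraints and up to a factor $1-\epsilon$ for general matroids (Theorem 6).

## II. Related Work

**Close-to-Submodular Maximization:** Thiery and Ward [5] introduced $(\gamma,\beta)$-weak submodularity and analyzed a distorted local search. Zhang et al. [1] reduced its query complexity for partition constraints. Fu et al. [7] then improved the $(\gamma,\beta)$ guarantee, and obtained $1-e^{-\alpha}-\epsilon$ both offline and online for general matroids, by adapting the Poisson process of [9]. These algorithms avoid rounding $G$. Gong et al. [6] do round it, using contention resolution [4], and reach the overall ratio $\alpha(1-1/e)(1-e^{-\alpha})$.

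**Rounding Submodular Functions:** Pipage and swap rounding are lossless [2], [3], as is sampling from a negatively associated distribution with the right marginals [15]. The latter includes Sampford's design [13], [14], which reappears in Section V-C. The constants $1/e$ and $e^{-B}B^B/B!$ in our examples come from the Poisson calculation familiar from correlation gaps [16].

**Exchange Processes:** Our Markov chain uses the balanced fractional exchanges of Wan and Zhang [8]. Our potentials are weighted by $1/t$, like the non-oblivious potential of [10] and the Poisson clock of [9]. We hold the fractional point fixed and compare the chain's stationary law with the product law. Comparing distributions through a Markov generator is an idea from Stein's method [12]. The proof of Theorem 5 uses a two-variable version of the drift estimate in [7, Lemma 15], where the parameter $1-\delta=\max\{\gamma,2-\beta\}$ already appears.

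## III. Notations and Preliminaries

**Notations:** The ground set $\mathcal V$ has $n$ elements. We write $S+v=S\cup\{v\}$, $S-v=S\setminus\{v\}$ and $f(v|S)=f(S+v)-f(S)$. The vector $\mathbf y^S$ agrees with $\mathbf y$ on $S$ and is zero elsewhere. Unless stated otherwise, $f$ is non-negative and monotone.

**Weak DR-submodularity:** For $\alpha\in(0,1]$, $f$ is *$\alpha$-weakly DR-submodular* if $f(v|S)\ge\alpha f(v|S')$ whenever $S\subseteq S'$ and $v\notin S'$.

**Weak Submodularity:** For $0<\gamma\le1\le\beta$, $f$ is *$(\gamma,\beta)$-weakly submodular* if all $S\subseteq S'$ satisfy
$$\sum_{v\in S'\setminus S}f(v|S)\ge\gamma\big(f(S')-f(S)\big),\qquad \sum_{v\in S'\setminus S}f(v|S'-v)\le\beta\big(f(S')-f(S)\big).\tag{1}$$
Throughout, $\delta\triangleq\min\{1-\gamma,\beta-1\}\in[0,1)$.

**Multi-linear Extension:** Let $R(\mathbf y)$ contain each $v$ independently with probability $y_v$, and set $G(\mathbf y)\triangleq\mathbb E f(R(\mathbf y))$. Then $\partial_uG(\mathbf y)=\mathbb Ef(u|R(\mathbf y)-u)$. For $u\ne v$,
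$$\partial_{uv}G(\mathbf y)=\mathbb E\big[f(v|S+u)-f(v|S)\big],\qquad S=R(\mathbf y)-u-v.\tag{2}$$

**Matroids:** We maximize $f$ over a matroid of rank $r\ge1$, and OPT denotes the optimum. A *partition constraint* requires $|S\cap\mathcal V_k|\le B_k$ for the parts $\mathcal V_1,\dots,\mathcal V_K$ of $\mathcal V$, where $1\le B_k\le|\mathcal V_k|$. Since $G$ is monotone, it suffices to round points $\mathbf x$ in the convex hull of the bases. We use Brualdi's theorem [11]: any two bases $A,C$ admit a bijection $\sigma:A\setminus C\to C\setminus A$ such that every $A-u+\sigma(u)$ is a base.

**Rounding:** A rounding scheme turns $\mathbf x$ into a random feasible set $A$. It has *factor $c$* on a class of functions if $\mathbb Ef(A)\ge cG(\mathbf x)$ for all $\mathbf x$ and all $f$ in the class. It is *lossless* if $c=1$, and *oblivious* if the law of $A$ does not depend on $f$.

## IV. Limits of the Multi-linear Extension

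### A. Integrality Gaps

We begin with examples in which $G$ collects extra value from infeasible sets.

**Theorem 1** (Proof provided in Appendix A)**.** *Fix $\epsilon>0$ and a budget $B\ge1$, and let $\omega_B\triangleq e^{-B}B^B/B!$. The following hold for partition constraints with one part.*

**1)** *With budget $B$, some $\alpha$-weakly DR-submodular $f$ and some feasible $\mathbf x$ satisfy*
$$0<\mathrm{OPT}\le\Big(\frac{\alpha}{\alpha+(1-\alpha)\omega_B}+\epsilon\Big)G(\mathbf x).$$
*For $B=1$, the fraction equals $\rho(\alpha)$.*

**2)** *With budget $B$, every oblivious scheme that is lossless on modular functions has factor at most $\rho(\alpha)$ on $\alpha$-weakly DR-submodular functions.*

**3)** *With budget $1$, some $(\gamma,\beta)$-weakly submodular $f$ and some feasible $\mathbf x$ satisfy*
$$0<\mathrm{OPT}\le\Big(\frac{1-\delta}{1-\delta/e}+\epsilon\Big)G(\mathbf x)\le\big(1-(1-1/e)\delta+\epsilon\big)G(\mathbf x).$$

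**Remark 1.** Parts 1 and 3 bound the value of every feasible set. They therefore apply even to schemes that know $f$ and have unlimited running time.

### B. A Barrier for Continuous Greedy

The $T$-step continuous greedy algorithm starts at $\mathbf x(0)=\mathbf 0$ and sets $\mathbf x(j+1)=\mathbf x(j)+\frac1T\mathbf 1_{S_j}$, where $S_j$ is a feasible set maximizing $\langle\mathbf 1_S,\nabla G(\mathbf x(j))\rangle$. The next theorem shows that value from infeasible sets can steer this algorithm away from every good solution.

**Theorem 2** (Proof provided in Appendix B)**.** *For $\alpha\in(0,1)$, let $\theta>0$ solve $\theta-(1-\alpha)(1-e^{-\theta})=\alpha$. Then $\theta<1$ and $\theta\le\sqrt{2\alpha}$. For every $T\ge1$ and $\epsilon>0$, there is an $\alpha$-weakly DR-submodular instance with unit budgets in which every feasible subset $S$ of the support of $\mathbf x(T)$ satisfies*
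$$f(S)\le\big(1-e^{-\alpha\theta}+\epsilon\big)\mathrm{OPT}.$$

**Remark 2.** We have $1-e^{-\alpha\theta}<1-e^{-\alpha}$ and $1-e^{-\alpha\theta}\le\sqrt2\,\alpha^{3/2}$. Hence, as $\alpha\to0$, continuous greedy on the ME outperforms continuous greedy on $G$ by an unbounded factor on these instances.

## V. Stationary Exchange Rounding

We now show that no matroid has a worse gap than the rank-one example of Theorem 1.

### A. The Exchange Chain and Its Fundamental Identity

**Definition 1.** *Balanced rates* for $\mathbf x$ assign to each base $A$ numbers $p_{uv}=p_{uv}(A)\ge0$, indexed by $u\in A$ and $v\notin A$. We require $A-u+v$ to be a base whenever $p_{uv}>0$, and
$$\sum_{v\notin A}p_{uv}=1-x_u,\qquad\sum_{u\in A}p_{uv}=x_v.\tag{3}$$
These rates define a Markov chain on the bases with generator
$$L\Phi(A)\triangleq\sum_{u,v}p_{uv}\big(\Phi(A-u+v)-\Phi(A)\big).$$
*Stationary Exchange Rounding* (SER) returns a base drawn from any stationary law of this chain.

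Here and below, $\sum_{u,v}$ ranges over $u\in A$ and $v\notin A$. Every finite chain has a stationary law, and under it $\mathbb E\,L\Phi(A)=0$ for all $\Phi$.

Balanced rates always exist [8]. Indeed, write $\mathbf x=\sum_i\lambda_i\mathbf 1_{C_i}$ as a convex combination of bases, and fix a Brualdi bijection $\sigma_{A,i}$ for each pair $(A,C_i)$. Then (3) holds for
$$p_{uv}=\sum_i\lambda_i\,\mathbf 1\big[u\notin C_i,\ \sigma_{A,i}(u)=v\big].\tag{4}$$

The loss of SER has an exact expression along the segment $\mathbf y_t\triangleq(1-t)\mathbf x+t\mathbf 1_A$.

**Theorem 3** (Proof provided in Appendix C)**.** *For an arbitrary set function $f$, the output $A$ of SER satisfies*
$$G(\mathbf x)-\mathbb Ef(A)=\mathbb E\int_0^1t\sum_{u,v}p_{uv}\,\partial_{uv}G(\mathbf y_t)\,dt.$$

**Remark 3.** Submodular functions have $\partial_{uv}G\le0$, so SER is lossless for them.

### B. Rounding Guarantees

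**Theorem 4** (Proof provided in Appendix D)**.** *For every matroid, every $\alpha\in(0,1]$ and every monotone $\alpha$-weakly DR-submodular $f$, the output of SER satisfies*
$$\mathbb Ef(A)\ge\rho(\alpha)\,G(\mathbf x).$$

**Remark 4.** By Theorem 1, this factor is optimal. For every fixed budget $B$, it is also optimal among oblivious schemes that are lossless on modular functions. The law of $A$ depends on neither $f$ nor $\alpha$. At $\alpha=0.5$ and $\alpha=0.9$, the factor improves from $0.316$ and $0.569$ to $0.731$ and $0.961$, respectively.

**Remark 5.** Bounding each mixed derivative in Theorem 3 separately would produce the constant $\int_0^1t\,dt=1/2$. To reach $1/e$, we use the fact that $R(\mathbf y_t)$ already contains a Poisson number of exchange partners of $u$, so adding one more changes its law only partly. Large coordinates of $\mathbf x$ leave a remainder, which a second potential absorbs.

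**Theorem 5** (Proof provided in Appendix E)**.** *For every matroid and every monotone $(\gamma,\beta)$-weakly submodular $f$, the output of SER satisfies*
$$\mathbb Ef(A)\ge G\big((1-\delta)\mathbf x\big)\ge\max\big\{1-\delta^\gamma,(1-\delta)^\beta\big\}\,G(\mathbf x)\ge(1-1.45\delta)\,G(\mathbf x).$$

### C. Efficient Implementation

For partition constraints, SER has a closed form. In a part where $\mathbf x$ is integral, select its support. In every other part, independently select a $B_k$-element set $A_k\subseteq\mathcal V_k$ with
$$\Pr(A_k)\propto\Big(\sum_{u\in A_k}(1-x_u)\Big)\prod_{u\in A_k}x_u\prod_{v\in\mathcal V_k\setminus A_k}(1-x_v).\tag{5}$$
This is Sampford's design [13]. For general matroids, we stop the chain at a random time, so no mixing bound is needed.

> **Algorithm 1: Finite-Time Exchange Rounding**
>
> **Input:** a decomposition $\mathbf x=\sum_i\lambda_i\mathbf 1_{C_i}$ into bases and a horizon $N$.
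> 1. Set $A=C_i$ with probability $\lambda_i$.
> 2. Draw $J$ uniformly from $\{0,\dots,N-1\}$.
> 3. Repeat $J$ times: draw $i$ with probability $\lambda_i$ and draw $u$ uniformly from $A$. If $u\notin C_i$, replace $A$ by $A-u+\sigma_{A,i}(u)$.
> 4. Return $A$.

**Theorem 6** (Proof provided in Appendix F)**.**

**1)** *For partition constraints, (5) is an instance of SER and can be sampled with $\mathcal O(nr)$ arithmetic operations.*

**2)** *For any matroid and any $N\ge5nr/(\alpha\epsilon)$, Algorithm 1 has factor $(1-\epsilon)\rho(\alpha)$ on $\alpha$-weakly DR-submodular functions.*

**Remark 6.** When all budgets equal one, (5) selects $v$ with probability $x_v$. Thus the sampling rule that defines the ME is itself an optimal rounding of $G$.

For $B\ge2$, the rounding without replacement of [1] can be improved. Take $\mathbf x=(1,\frac{B-1}{m},\dots,\frac{B-1}m)$ and the prior $\mathbf x/B$. As $m\to\infty$, that scheme selects the first element with probability tending to $1-(1-1/B)^B$. It is therefore lossy relative to $G$ even for modular functions, whereas (5) is not. This is consistent with [1], whose guarantee is relative to the ME.

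## VI. Conclusion

The lossless rounding of the Multinoulli Extension does not carry over to the multi-linear extension. For $\alpha$-weakly DR-submodular objectives, the optimal factor is $e\alpha/(1+(e-1)\alpha)$, both for partition constraints and for general matroids. Continuous greedy can also be misled by the value that $G$ assigns to infeasible sets.

Two questions remain open. We do not know the exact $(\gamma,\beta)$ factor, and our bounds on the retained fraction are far apart when $\delta$ is close to $1$. We also do not know whether the constant in part 1 of Theorem 1 is attainable for $B\ge2$ by schemes that depend on $f$ or $\alpha$.

## Appendix

### A. Proof of Theorem 1

**1)** Let $f(S)=\alpha|S|+(1-\alpha)(|S|-B)_+$ and $x_v=B/n$. All marginal values lie in $[\alpha,1]$, so $f$ is $\alpha$-weakly DR-submodular. Also, $\mathrm{OPT}=\alpha B$.

Since $\mathbb E|R(\mathbf x)|=B$, we have $\mathbb E(|R(\mathbf x)|-B)_+=\mathbb E(B-|R(\mathbf x)|)_+$. As $n\to\infty$, this tends to $\mathbb E(B-Y)_+=B\omega_B$, where $Y$ is Poisson with mean $B$. Hence $G(\mathbf x)\to B(\alpha+(1-\alpha)\omega_B)$.

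**2)** Start from the example above with budget $1$. Add $B-1$ elements that $f$ ignores, give them coordinate $1$, and raise the budget to $B$. Losslessness for the modular functions $S\mapsto\mathbf 1[v\in S]$ forces the scheme to select every added element almost surely. At most one original element is then selected, so the output has value at most $\alpha$. The value $G(\mathbf x)$ is unchanged.

**3)** Let $f(S)=h(|S|)$, where $h(1)=1-\delta$ and $h(j)=j$ otherwise. The successive increments of $h$ are $1-\delta,1+\delta,1,1,\dots$. For $i<j$, we claim that
$$(j-i)\big(h(i+1)-h(i)\big)\ge(1-\delta)\big(h(j)-h(i)\big),$$
$$(j-i)\big(h(j)-h(j-1)\big)\le(1+\delta)\big(h(j)-h(i)\big).$$
The first inequality follows from $h(j)\le j$ when $i=0$, and from non-increasing increments when $i\ge1$. The second is trivial when $j=i+1$ and is an equality for $(i,j)=(0,2)$. For $j\ge3$, it follows from $h(j)-h(i)\ge j-i$.

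Since $1-\delta\ge\gamma$ and $1+\delta\le\beta$, condition (1) holds. With budget $1$ and $x_v=1/n$, we get $\mathrm{OPT}=1-\delta$ and $G(\mathbf x)=1-\delta(1-1/n)^{n-1}\to1-\delta/e$. ∎

### B. Proof of Theorem 2

Let $W(t)=t-(1-\alpha)(1-e^{-t})$. This is a convex increasing bijection of $[0,\infty)$ with $\alpha\le W'\le1$. Since $W(1)>\alpha$, we have $\theta=W^{-1}(\alpha)<1$. The equation for $\theta$ rearranges to $\alpha=1-(1-\theta)e^\theta=\int_0^\theta se^s\,ds$, which gives $\alpha\ge\theta^2/2$.

**The instance.** Fix $\eta>0$ and let
$$q(z)=\exp\big(-(1+\eta)\alpha W^{-1}(z)\big).$$
The function $q$ is decreasing and convex on $[0,\infty)$, with bounded first and second derivatives. Let $\psi(c)=c-(1-\alpha)\mathbf 1[c\ge1]$, whose increments are $\alpha,1,1,\dots$.

Take $K$ parts with unit budgets. Part $k$ contains an element $o_k$ and $T$ decoys. Let $O=\{o_1,\dots,o_K\}$, and let $c_k(S)$ count the decoys of part $k$ in $S$. Define
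$$Z(S)=\frac1K\sum_k\psi(c_k(S)),\qquad f(S)=1-q(Z(S))\Big(1-\frac{\psi(|S\cap O|)}K\Big).$$
Then $f$ is non-negative and monotone, and $\mathrm{OPT}\ge f(O)\ge1-1/K$.

The marginal value of $o_k$ is $a\,q(Z)/K$, and that of a decoy is
$$\big(1-\psi(|S\cap O|)/K\big)\big(q(Z)-q(Z+a/K)\big),$$
with $a\in\{\alpha,1\}$ in both cases. For $a=1$, both expressions are non-increasing in $S$. By convexity of $q$, replacing $a=1$ with $a=\alpha$ multiplies each by a number in $[\alpha,1]$. Hence $f$ is $\alpha$-weakly DR-submodular.

**The trajectory.** We show by induction that, for large $K$, each step selects one decoy per part. Suppose this holds for the first $j<T$ steps. Then $\mathbf x=\mathbf x(j)$ has decoy mass $t=j/T$ in each part and no mass on $O$.

Under $R(\mathbf x)$, the counts $c_k$ are independent and satisfy $\Pr(c_k\ge1)\ge1-e^{-t}$ and $\mathbb Ec_k^2\le2$. Therefore $\bar z\triangleq\mathbb EZ\le W(t)$ and $\operatorname{Var}Z\le2/K$.

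Part $k$ still has an unused decoy $d$. Its increment $a=\psi(c_k+1)-\psi(c_k)$ satisfies $\mathbb Ea\ge\alpha+(1-\alpha)(1-e^{-t})=W'(t)$. By the variance bound,
$$K\partial_dG(\mathbf x)=-q'(\bar z)\,\mathbb Ea+\mathcal O(K^{-1/2}),\qquad K\partial_{o_k}G(\mathbf x)=\alpha q(\bar z)+\mathcal O(K^{-1/2}),$$
with constants depending only on $\alpha$ and $\eta$. Since $W^{-1}(\bar z)\le t\le1$, we also have
$$-q'(\bar z)\,\mathbb Ea\ge(1+\eta)\alpha q(\bar z)\frac{W'(t)}{W'(W^{-1}(\bar z))}\ge(1+\eta)\alpha q(\bar z)$$
and $q(\bar z)\ge e^{-(1+\eta)\alpha}$. For large $K$, it follows that $\partial_dG(\mathbf x)>\partial_{o_k}G(\mathbf x)>0$. This completes the induction.

Every feasible set of decoys has $Z\le\alpha$, so its value is at most $1-q(\alpha)=1-e^{-(1+\eta)\alpha\theta}$. Choosing $\eta$ small and then $K$ large proves the theorem. ∎

### C. Proof of Theorem 3

Define
$$\Phi_1(A)\triangleq\int_0^1\frac{G(\mathbf y_t)-G(\mathbf x)}t\,dt.$$
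The integrand is a polynomial in $t$. Exchanging $u$ for $v$ shifts $\mathbf y_t$ by $t(\mathbf 1_{\{v\}}-\mathbf 1_{\{u\}})$. By multi-linearity, this changes $G(\mathbf y_t)$ by
$$t\big(\partial_vG(\mathbf y_t)-\partial_uG(\mathbf y_t)\big)-t^2\partial_{uv}G(\mathbf y_t).$$
Moreover, (3) gives, at any point $\mathbf y$,
$$\sum_{u,v}p_{uv}\big(\partial_vG(\mathbf y)-\partial_uG(\mathbf y)\big)=\langle\mathbf x-\mathbf 1_A,\nabla G(\mathbf y)\rangle.\tag{6}$$
At $\mathbf y=\mathbf y_t$, the right side is $-\frac d{dt}G(\mathbf y_t)$. Integrating shows that every base $A$ satisfies
$$G(\mathbf x)-f(A)=L\Phi_1(A)+\int_0^1t\sum_{u,v}p_{uv}\,\partial_{uv}G(\mathbf y_t)\,dt.\tag{7}$$
The term $L\Phi_1(A)$ has mean zero under a stationary law. ∎

### D. Proof of Theorem 4

Let $\kappa\triangleq1/\alpha-1$, so that $\rho(\alpha)=1/(1+\kappa/e)$. For $w\notin S$, define
$$m(w|S)\triangleq\min_{S'\subseteq S}f(w|S'),\qquad M_w(\mathbf y)\triangleq\mathbb E\,m(w|R(\mathbf y)-w).$$

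**Lemma 1.**

- *(a) If $S\subseteq S'$ and $w\notin S'$, then $f(w|S')-f(w|S)\le\kappa\,m(w|S)$.*
- *(b) If $\mathbf y'\le\mathbf y$, then $0\le M_w(\mathbf y)\le M_w(\mathbf y')\le\partial_wG(\mathbf y')$.*
- *(c) For $u\neq v$, we have $\partial_{uv}G(\mathbf y)\le\kappa M_v(\mathbf y^{\mathcal V-u})$.*

*Proof.* Weak DR-submodularity gives $f(w|S')\le m(w|S)/\alpha$, while $f(w|S)\ge m(w|S)$. This proves (a). Part (b) holds because $m(w|\cdot)$ is non-negative, non-increasing and at most $f(w|\cdot)$. Part (c) follows from (a) and (2). ∎

The next lemma is the source of the constant $1/e$.

**Lemma 2.** *Fix a base $A$, an element $u\in A$ and $t\in[0,1]$. Write $\mathbf y=\mathbf y_t$ and $P=1-x_u$. Then*
$$\sum_{v\notin A}p_{uv}(1-y_v)\,\partial_{uv}G(\mathbf y)\le\kappa Pe^{-(1-t)P}M_u(\mathbf y^A).$$

*Proof.* If $P=0$, both sides vanish. Otherwise, let $S=R(\mathbf y)-u$. The left side equals
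$$\sum_{v\notin A}p_{uv}\,\mathbb E\big[f(u|S+v)-f(u|S)\big],\tag{8}$$
because the bracket vanishes when $v\in S$.

Draw $v_1,v_2,\dots$ independently with $\Pr(v_j=v)=p_{uv}/P$. Let $Y$ be an independent Poisson variable with mean $(1-t)P$. The set $\{v_1,\dots,v_Y\}$ contains each $v\notin A$ independently, with probability
$$q_v=1-e^{-(1-t)p_{uv}}\le(1-t)p_{uv}\le(1-t)x_v=y_v.$$

Let $S_0$ be a further independent random set. It contains each $v\notin A$ with probability $(y_v-q_v)/(1-q_v)$ and each $w\in A-u$ with probability $y_w$, all independently. Then $S_0\cup\{v_1,\dots,v_Y\}$ has the same law as $S$.

Put $a_j=\mathbb Ef(u|S_0\cup\{v_1,\dots,v_j\})$ and $\pi_j=\Pr(Y=j)$. By summation by parts, (8) equals
$$P\sum_{j\ge0}\pi_j(a_{j+1}-a_j)=P\sum_{j\ge1}(\pi_{j-1}-\pi_j)(a_j-a_0).$$
Since $\mathbb EY\le1$, the coefficients $\pi_{j-1}-\pi_j$ are non-negative. Their sum is $\pi_0=e^{-(1-t)P}$. Finally, Lemma 1(a) yields
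$$a_j-a_0\le\kappa\,\mathbb Em(u|S_0)\le\kappa\,\mathbb Em(u|S_0\cap A)=\kappa M_u(\mathbf y^A).\qquad∎$$

We now introduce a second potential and combine it with the first:
$$\Phi_2(A)\triangleq\int_0^1\frac{G(s\mathbf x^A)-f(\emptyset)}s\,ds,\qquad\Phi\triangleq\Phi_1+\frac\kappa6\Phi_2.$$

**Lemma 3.** *Every base $A$ satisfies $G(\mathbf x)\le(1+\kappa/e)f(A)+L\Phi(A)$.*

*Proof.* For $u\in A$, let
$$\mu_u=\int_0^1M_u(\mathbf y_t^A)\,dt,\qquad b_u=\int_0^1\partial_uG(s\mathbf x^A)\,ds.$$
The vector $\mathbf y_t^A$ increases from $\mathbf x^A$ to $\mathbf 1_A$. By Lemma 1(b), $M_u(\mathbf y_t^A)$ is therefore non-increasing in $t$, and $b_u\ge M_u(\mathbf x^A)\ge\mu_u\ge0$. Integrating $\nabla G$ along the two segments $\mathbf 0\to\mathbf x^A\to\mathbf 1_A$ gives
$$f(A)\ge\sum_{u\in A}\big(x_ub_u+(1-x_u)\mu_u\big).\tag{9}$$

Split the integral in (7) as $I_1+I_2$ by writing $1=(1-y_v)+y_v$ in each summand, where $y_v=(1-t)x_v$.

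*Bounding $I_1$.* Define
$$c(P)\triangleq\int_0^1tPe^{-(1-t)P}\,dt=\int_0^1(1-e^{-sP})\,ds.$$
This function is concave, with $c(1)=1/e$ and $c'(1)=1-2/e>1/6$. Hence $c(1-x_u)\le1/e-x_u/6$.

The weight $tPe^{-(1-t)P}$ is non-decreasing in $t$, while $M_u(\mathbf y_t^A)$ is non-increasing. By Chebyshev's integral inequality, the integral of their product is at most the product of their integrals. Lemma 2 therefore gives
$$I_1\le\kappa\sum_{u\in A}c(1-x_u)\mu_u\le\kappa\sum_{u\in A}\Big(\frac1e-\frac{x_u}6\Big)\mu_u.\tag{10}$$

*Bounding $I_2$.* Since $\mathbf y_t^{\mathcal V-u}\ge\mathbf x^{A-u}$, Lemma 1 gives $\partial_{uv}G(\mathbf y_t)\le\kappa M_v(\mathbf x^{A-u})$. Using $\int_0^1t(1-t)\,dt=1/6$, we obtain
$$I_2\le\frac\kappa6\sum_{u,v}p_{uv}x_vM_v(\mathbf x^{A-u}).$$
By multi-linearity,
$$G(s\mathbf x^{A-u+v})-G(s\mathbf x^A)=sx_v\,\partial_vG(s\mathbf x^{A-u})-sx_u\,\partial_uG(s\mathbf x^A).$$
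Lemma 1(b) and $\sum_vp_{uv}\le1$ now imply
$$L\Phi_2(A)\ge\sum_{u,v}p_{uv}x_vM_v(\mathbf x^{A-u})-\sum_{u\in A}x_ub_u.$$
Consequently,
$$I_2\le\frac\kappa6L\Phi_2(A)+\frac\kappa6\sum_{u\in A}x_ub_u.\tag{11}$$

*Combining the bounds.* Substitute (10) and (11) into (7). Since $b_u\ge\mu_u$ and $1/6<1/e$,
$$\begin{aligned}G(\mathbf x)-f(A)-L\Phi(A)&\le\kappa\sum_{u\in A}\Big(\frac{\mu_u}e+\frac{x_u}6(b_u-\mu_u)\Big)\\&\le\frac\kappa e\sum_{u\in A}\big(\mu_u+x_u(b_u-\mu_u)\big).\end{aligned}$$
By (9), the last expression is at most $(\kappa/e)f(A)$. ∎

Taking expectations in Lemma 3 under a stationary law proves Theorem 4. ∎

### E. Proof of Theorem 5

Write $\zeta=1-\delta=\max\{\gamma,2-\beta\}$.

**Step 1: Mixed derivatives.** For distinct $u,v\notin S$, let $a=f(u|S)$, $b=f(v|S)$ and $\Delta=f(v|S+u)-f(v|S)$. Applying (1) to $S\subseteq S+u+v$ gives
$$\gamma(a+b+\Delta)\le a+b,\qquad(2-\beta)(a+b+\Delta)\le a+b.$$
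Hence $\zeta\Delta\le\delta(a+b)$.

Now take $S=R(\mathbf y)-u-v$. Then $\mathbb E\Delta=\partial_{uv}G$, $\mathbb Ea=\partial_uG-y_v\partial_{uv}G$ and $\mathbb Eb=\partial_vG-y_u\partial_{uv}G$. It follows that
$$\big(\zeta+\delta(y_u+y_v)\big)\partial_{uv}G\le\delta(\partial_uG+\partial_vG).$$
The right side is non-negative. Therefore, whenever $y_u\ge t\ge0$,
$$(\zeta+\delta t)\,\partial_{uv}G(\mathbf y)\le\delta\big(\partial_uG(\mathbf y)+\partial_vG(\mathbf y)\big).\tag{12}$$

**Step 2: Comparison with $G(\zeta\mathbf x)$.** For $t,s\ge0$ with $t+s\le1$, let $H(t,s)=\mathbb EG(t\mathbf 1_A+s\mathbf x)$, with partial derivatives $H_t$ and $H_s$. Below, derivatives of $G$ are evaluated at $t\mathbf 1_A+s\mathbf x$.

For $t>0$, apply stationarity to the function $A\mapsto G(t\mathbf 1_A+s\mathbf x)$. Together with (6), this gives
$$H_s-H_t=t\,\mathbb E\sum_{u,v}p_{uv}\,\partial_{uv}G.$$
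By (3) and monotonicity, $\mathbb E\sum_{u,v}p_{uv}\partial_uG\le H_t$ and $\mathbb E\sum_{u,v}p_{uv}\partial_vG\le H_s$. Thus (12) yields $(\zeta+\delta t)(H_s-H_t)\le\delta t(H_s+H_t)$, that is,
$$\zeta H_s\le(\zeta+2\delta t)H_t.$$

Let $s(t)=\int_t^1\zeta/(\zeta+2\delta\tau)\,d\tau\le1-t$. The last inequality says that $H(t,s(t))$ is non-decreasing. Jensen's inequality gives $s(0)\ge\zeta/(\zeta+\delta)=\zeta$. Hence
$$\mathbb Ef(A)=H(1,0)\ge H(0,s(0))\ge G(\zeta\mathbf x).$$

**Step 3: The cost of scaling.** Let $g(s)=G(s\mathbf x)$. Couple $R(s\mathbf x)\subseteq R(\mathbf x)$ by using one uniform variable per element. Apply the first inequality of (1) to this pair, and the second to $\emptyset\subseteq R(s\mathbf x)$. Taking expectations gives
$$(1-s)g'(s)\ge\gamma\big(g(1)-g(s)\big),\qquad sg'(s)\le\beta g(s).$$
So both $(g(1)-g(s))(1-s)^{-\gamma}$ and $g(s)s^{-\beta}$ are non-increasing on $(0,1)$. It follows that $g(\zeta)\ge\max\{1-\delta^\gamma,\zeta^\beta\}\,g(1)$.

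It remains to bound this maximum, which equals $1$ when $\delta=0$. If $\delta=1-\gamma>0$, then $\delta^\gamma=\delta\cdot\delta^{-\delta}\le e^{1/e}\delta$. If $\delta=\beta-1>0$, then
$$\zeta^\beta=\zeta e^{\delta\ln\zeta}\ge\zeta+\delta\zeta\ln\zeta\ge1-(1+1/e)\delta.$$
Both $e^{1/e}$ and $1+1/e$ are below $1.45$. ∎

### F. Proof of Theorem 6

**1)** For a base $A$, let
$$X_k=\sum_{u\in A\cap\mathcal V_k}(1-x_u)=\sum_{v\in\mathcal V_k\setminus A}x_v.$$
Set $p_{uv}=(1-x_u)x_v/X_k$ when $u,v\in\mathcal V_k$ and $X_k>0$, and set all other rates to zero. These rates satisfy (3), and the parts evolve independently.

If $\mathbf x$ is integral on a part, its support there is absorbing. Otherwise, $X_k>0$ for every base, and the weight (5) of $A_k$ multiplied by $p_{uv}$ equals
$$x_u(1-x_u)\,x_v(1-x_v)\prod_{w\in A_k-u}x_w\prod_{w\in\mathcal V_k\setminus(A_k+v)}(1-x_w).$$
The reverse exchange gives the same expression. Detailed balance holds, so the law is stationary.

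The total weight in (5) is the coefficient of $\xi^{B_k}z$ in
$$\prod_{w\in\mathcal V_k}\Big(1-x_w+\xi x_w\big(1+z(1-x_w)\big)\Big).$$
All suffix products, truncated to degree $B_k$ in $\xi$ and degree $1$ in $z$, can be computed with $\mathcal O(|\mathcal V_k|B_k)$ operations. They give the conditional probabilities needed to decide the elements one at a time.

**2)** Each $\sigma_{A,i}$ can be found by a deterministic bipartite matching algorithm, so every step takes polynomial time. Let $A_0,A_1,\dots$ be the chain of Algorithm 1. Its transition operator is $I+L/r$, with the rates (4).

By (3), applying $L$ to $A\mapsto\mathbf 1[w\in A]$ gives $x_w-\mathbf 1[w\in A]$. Since $A_0$ has marginals $\mathbf x$, so does every $A_j$. Telescoping also gives
$$\mathbb E\,L\Phi(A_J)=\frac rN\,\mathbb E\big[\Phi(A_N)-\Phi(A_0)\big].\tag{13}$$

We bound the two potentials separately. We have $0\le\partial_wG\le f(w|\emptyset)/\alpha$ everywhere, and $x_wf(w|\emptyset)\le G(\mathbf x)$. Hence
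$$\mathbb E|\Phi_1(A_j)|\le\frac1\alpha\sum_w2x_w(1-x_w)f(w|\emptyset)\le\frac{2n}\alpha G(\mathbf x).$$

Next, obtain $R(s\mathbf x)$ by keeping each element of $R(\mathbf x)$ with probability $s$. Given $R(\mathbf x)$, the result is non-empty with probability at most $sn$. Thus
$$0\le G(s\mathbf x^A)-f(\emptyset)\le G(s\mathbf x)-f(\emptyset)\le snG(\mathbf x),$$
and so $0\le\Phi_2\le nG(\mathbf x)$.

Since $\kappa/6\le1/\alpha$, the right side of (13) is at most $5nrG(\mathbf x)/(\alpha N)\le\epsilon G(\mathbf x)$. Lemma 3 now gives $\mathbb Ef(A_J)\ge(1-\epsilon)\rho(\alpha)G(\mathbf x)$. ∎
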